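# Repeating Tasks can Fail to Stop Forgetting at Every Width, Depth and Bounded Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is trained in turn on jointly realizable tasks, repeating the tasks drives forgetting to zero. For models that learn features, this is known to hold near a joint solution and to fail in a small example. It has remained open whether width, depth or pretraining restores the guarantee. We show that none of them does for deep linear networks with an affine head, trained by gradient flow. Take almost any realizable regression problem, split into underdetermined tasks that together determine the teacher, and re-encode one feature $\zeta$ as $1+h\zeta$. For one sign of $h$ and all small $|h|$, cyclic training never learns this feature: at all times, the loss is at least nearly that of the best predictor that ignores it. For any depth $L\ge2$ and any bound on the initial weights, a single $h$ defeats all widths and all initializations within the bound. With two tasks it also defeats every task order, and three points in the plane suffice. On the same data, linear probing and joint training from an orthogonal initialization both reach zero loss.

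## 1 Introduction

A model that is fine-tuned on one task after another tends to lose accuracy on the earlier tasks. The simplest remedy is to revisit them. Experiments suggest that knowledge accumulates when tasks recur (Lesort et al., 2023), and that wide or pretrained networks forget less (Mirzadeh et al., 2022; Ramasesh et al., 2022).

For linear regression, repetition provably works. If some predictor fits all the tasks, forgetting vanishes under cyclic and random orders (Evron et al., 2022, 2026; Swartworth et al., 2023). Less is known when features are trained. Schliserman et al. (2026) prove convergence for weakly regularized homogeneous networks that start near a joint solution, and give a four-parameter model in which convergence fails. Such a failure could be due to a small model or an unlucky starting point.

Can a wider network, a deeper network or a better initialization make repetition work? We prove that the answer is no for deep linear networks with a bias in the output layer. The smallest example has two tasks:

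$$\text{Task 1: } (1,1)\mapsto0,\quad(0,1)\mapsto0.\qquad\qquad\text{Task 2: }(0,1+h)\mapsto1.$$

An affine function fits all three points. Fix a depth $L\ge2$, a bound $R$ on the initial weights, and a minimum training time per visit. For small $h>0$, the total loss stays above $0.24$ forever, at every width, from every such initialization, and under every task order. The example is typical: almost every dataset behaves this way after an affine change of units in one feature.

**Technical challenges.** A counterexample to convergence usually exhibits one bad trajectory. We must control all trajectories for infinite time, including those that pass near saddle points, with constants that do not depend on width. We do this by finding a barrier that any successful trajectory would have to cross. The barrier lies at large weights, where conservation laws force all networks of a given depth to behave almost identically. There, the leading effects of the tasks cancel over a cycle. We compute the next term and show that it points away from the solution.

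**Algorithmic implications.** The failure needs both feature learning and sequential training. From an orthogonal initialization, freezing the features removes it, and so does pooling the tasks. Training the features can therefore turn slow convergence into no convergence, even when the initial features already suffice to fit every task.

## 2 Setup

**Tasks and evaluation.** There are $T\ge2$ regression tasks with inputs in $\mathbb R^d$, $d\ge2$. Task $m$ has inputs $X_m\in\mathbb R^{n_m\times d}$, labels $y_m\in\mathbb R^{n_m}$ and loss $\mathcal L_m=\frac12|y_m-f(X_m)|^2$. We evaluate a predictor by $\mathcal L=\sum_m\mathcal L_m$. If each task was fitted exactly at its last visit, $\mathcal L$ is the amount forgotten since. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A symbol without a task index, such as $X$ or $y$, stacks all $N=\sum_mn_m$ examples.

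**Models.** The predictor is a linear feature extractor followed by an affine head:

$$f(x)=W_LW_{L-1}\cdots W_1x+b=\langle w,x\rangle+b .$$

Here $L\ge2$, $W_L$ is a row vector, and the hidden widths are arbitrary. An initialization is *$R$-bounded* if $|b|\le R$ and $\|W_l\|\le R$ for all $l$. It may depend on the data in any way.

**Training methods.** A *visit* to task $m$ runs gradient flow on $\mathcal L_m$ in all parameters. Its length is any number in $[\tau,\infty]$, where $\tau>0$ is fixed, and may change from visit to visit. An infinite visit ends at a limit point of the flow, which exists by Lemmas A.1 and A.2. A *cyclic schedule* repeats *rounds*, each of which visits tasks $1,\dots,T$ in order.

## 3 Theory: sequential training can ignore a feature forever

We describe the setting in Section 3.1 and give the lower bound in Section 3.2. Section 3.3 shows that it applies to almost every dataset, and Section 3.4 compares it with linear probing and joint training. All proofs are in Appendix A.

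### 3.1 A nearly constant feature

Example $i$ has raw features $(\xi_i,\zeta_i)\in\mathbb R^{d-1}\times\mathbb R$ and label

$$y_i=\langle u_\star,\xi_i\rangle+a\zeta_i+c_\star,\qquad a\ne0 .$$

The network receives $x_i=(\xi_i,\,1+h\zeta_i)$. The tasks are jointly realizable for every $h\neq0$. The network's coefficient on $\zeta$ is $hw_d$, and the correct value is $a$.

Let $\bar X_m$ be the input matrix at $h=0$, with rows $(\xi_i,1)$. The best loss achievable without $\zeta$ is

$$\mathcal L_{\rm drop}=\min_p\tfrac12|y-\bar Xp|^2 .$$

**Assumption 3.1.** Each $\bar X_m$ has rank $n_m$, and $\bar X$ has rank $d$.

Our result depends on one number, which is computed from a linear system. Let $D=\operatorname{diag}(1,\dots,1,L)$. A *reference visit* to task $m$ runs

$$\frac{dp}{ds}=D\bar X_m^\top(y_m-\bar X_mp)\tag{3.1}$$

to convergence. It projects $p$ orthogonally onto $\{p:\bar X_mp=y_m\}$ in the norm $|p|_D^2=p^\top D^{-1}p$.

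A round of reference visits is an affine map whose linear part is a product of orthogonal projections. A vector whose norm is preserved by this product lies in every $\ker\bar X_m$, so it is zero. The round is therefore a contraction with some factor $q<1$, and it has a unique fixed point $p^\circ$.

**Definition 3.2 (drift).** Let $\Gamma$ be the closed curve traced by the reference round that starts at $p^\circ$. Writing $p=(p_\perp,p_d)\in\mathbb R^{d-1}\times\mathbb R$, the drift is

$$\Phi=\oint_\Gamma|p_\perp|^2\,dp_d .$$

The drift depends only on $\bar X$, $y$, the split into tasks, and $L$. If $\mathcal L_{\rm drop}=0$, then $\Gamma$ is a point. So $\Phi\ne0$ implies $\mathcal L_{\rm drop}>0$.

### 3.2 Repetition pushes the network away from the solution

#### 3.2.1 Key intuitions

*1. Learning the feature requires large weights, and large weights hide the initialization.* The teacher has $w_d=a/h$ and $b\approx-a/h$. Gradient flow conserves the differences between the Gram matrices of adjacent layers, whichever task is being trained. Once the weights are much larger than $R$, every layer is close to rank one. The dynamics of $w$ are then nearly the same for all widths and initializations.

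*2. A cycle through conflicting tasks leaves a net displacement.* Until $\zeta$ is learned, the tasks appear inconsistent. The vector $p=w+be_d$, which determines the predictions at $h=0$, then circles near $\Gamma$. In a linear model the updates would cancel over a round, apart from a pull of order $h$ toward the solution. In a network, the response to a gradient changes as $p$ moves, so the cancellation is imperfect. The remainder is proportional to $\Phi$ and does not shrink with $h$.

#### 3.2.2 General result

**Theorem 3.3.** *Fix a dataset satisfying Assumption 3.1 and a depth $L\ge2$ with $\Phi\neq0$. Fix $R,\tau>0$ and $\epsilon\in(0,1)$. There is $h_0>0$ such that the following holds whenever $0<|h|\le h_0$ and $ah\Phi<0$. For all hidden widths, all $R$-bounded initializations and all cyclic schedules, at all times,*

$$\frac{hw_d}{a}\le\epsilon\qquad\text{and}\qquad\mathcal L\ge(1-\epsilon)^2\mathcal L_{\rm drop}>0 .$$

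*If $T=2$, the same holds for every order of the visits.*

**Proof sketch.** We track the energy $E=|W_L|^2+b^2$, which rises by at most a constant per round. If $E$ is large and does not fall during a round, then $w\approx-be_d$. From such a state, $p$ approaches $\Gamma$ geometrically. After that, a slightly corrected energy changes in each round by

$$|b|^{2/L-3}\Big(\operatorname{sign}(w_d)\,\frac{L-1}{L}\,\Phi+o(1)+O(|h|b^2)\Big).$$

When $w_d$ has the sign of the teacher's value $a/h$, this is negative on a wide band of energies, and the trajectory cannot cross the band.

**Interpretation.** The threshold $h_0$ is chosen before the widths, the initialization and the schedule. The theorem thus covers any pretraining or meta-learning procedure with $R$-bounded output, even one that knows the tasks. Some bound of this kind is necessary, since the network could otherwise start at the solution. For two tasks, the theorem includes random, greedy and other adaptive orders.

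### 3.3 Almost every dataset is affected

The teacher has $d+1$ parameters. We consider all task sizes for which no single task determines it but the pooled data generically do.

**Theorem 3.4.** *Let $1\le n_m\le d$ for all $m$, and let $N\ge d+1$. For Lebesgue-almost every choice of raw features and teacher, Assumption 3.1 holds and $\Phi\ne0$ at every depth. Hence Theorem 3.3 applies at every depth $L\geq 2$, for one of the two signs of $h$.*

**Corollary 3.5.** *For the three points in Section 1, $a=1$, $\mathcal L_{\rm drop}=1/4$, and $\Phi<0$ at every depth. Hence Theorem 3.3 applies for small $h>0$.*

### 3.4 Linear probing and joint training succeed

**Proposition 3.6.** *Suppose Assumption 3.1 holds, $\mathcal L_{\rm drop}>0$ and $h\ne0$. Initialize with $W_l^\top W_l=I$ for $l<L$, $W_L=0$ and $b=0$.*

1. *If only $(W_L,b)$ is trained, then $\mathcal L\to0$ under every cyclic schedule.*
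2. *If all parameters are trained on the pooled loss, then $\mathcal L\to0$.*
3. *If all parameters are trained sequentially, then each infinite visit fits its task exactly.*

This initialization is $1$-bounded, so Theorem 3.3 applies to it. By part 3, with infinite visits the loss in that theorem consists entirely of forgetting.

## 4 Related work and discussion

**Repetition in linear models.** Evron et al. (2022) identify continual linear regression with alternating projections and bound forgetting under cyclic and random orders. Swartworth et al. (2023) and Evron et al. (2026) improve the rates. These arguments use a fixed norm in which no visit increases the distance to a joint solution. Our reference system and Proposition 3.6(1) use the same projection argument.

**Forgetting with trained features.** The closest work is Schliserman et al. (2026). They study sequential projections in parameter space, which arise from weak regularization, and name failure modes and the benefits of pretraining as directions for further study. Their negative result concerns one four-parameter model. Ours concerns unregularized gradient flow, and holds for generic data after re-encoding, at every depth and width, from all bounded initializations. Mirzadeh et al. (2022) show that a two-layer linear network can forget after one switch between orthogonal tasks. Peng and Risteski (2022) give a modified gradient method that learns linear features continually, and an obstruction for nonlinear features.

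**Dynamics of linear networks.** The conservation law we use appears in Arora et al. (2018) and Du et al. (2018). Ji and Telgarsky (2019) deduce from it that large layers become rank one and aligned. Lemma A.1 is a width-free form of their observation. Kumar et al. (2022) use the law to lower bound the error along an entire fine-tuning trajectory on one task, and we likewise rely on it for bounds that are uniform in time. Li et al. (2022) relate commuting gradient fields to mirror descent. That a closed cycle of non-commuting motions can produce a net displacement is a classical idea in mechanics (Shapere and Wilczek, 1989).

## 5 Conclusion

The guarantee that repetition removes forgetting does not extend to deep linear networks with an affine head. No choice of width or bounded initialization restores it at any depth $L\geq2$.

The result has several limits. It concerns gradient flow and linear activations. The proof uses the presence of an output bias and the absence of hidden biases. It requires small $|h|$ and says nothing about the opposite sign of $h$. For three or more tasks it covers cyclic orders only. Fixed step sizes, nonlinear activations and random orders of many tasks remain open.

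## A Proofs for Section 3

### A.1 Preliminaries

**Constants.** Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the raw data, $L$, $R$ and $\tau$. They do not depend on $h$, the widths, the initialization or the schedule. Matrix errors are in operator norm. In Sections A.1–A.4 we take $|h|\le1$ small enough that $X_mX_m^\top\succeq cI$ and $X^\top X\succeq cI$.

**Equations of motion.** During a visit to task $m$, put

$$r=y_m-X_mw-b\mathbf 1,\qquad g=X_m^\top r .$$

Let $P_l=W_{l-1}\cdots W_1$ and $u_l=(W_L\cdots W_{l+1})^\top$, with $P_1=I$ and $u_L=1$. Gradient flow is $\dot W_l=u_l(P_lg)^\top$ and $\dot b=\mathbf 1^\top r$. Hence

$$\dot w=Kg,\qquad K=\sum_{l=1}^L|u_l|^2P_l^\top P_l,\qquad\dot r=-(X_mKX_m^\top+\mathbf 1\mathbf 1^\top)r.\tag{A.1}$$

In particular, $|r|$ is nonincreasing within a visit. With $\nu=|W_L|$ and $E=\nu^2+b^2$,

$$\dot E=2\langle r,X_mw+b\mathbf 1\rangle=2\langle r,y_m\rangle-2|r|^2.\tag{A.2}$$

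**Conservation law.** We have $\dot W_lW_l^\top=u_l(P_{l+1}g)^\top=W_{l+1}^\top\dot W_{l+1}$. So $W_lW_l^\top-W_{l+1}^\top W_{l+1}$ is constant across all visits, and

$$\|W_lW_l^\top-W_{l+1}^\top W_{l+1}\|\le R^2.\tag{A.3}$$

**Lemma A.1.** *At all times $\|W_l\|\le\nu+C$. There is a constant $\nu_0\ge1$ such that, whenever $\nu\ge\nu_0$, some unit vector $n\in\mathbb R^d$ satisfies*

$$w=\nu^L\big(n+O(1/\nu)\big),\qquad K=\nu^{2L-2}\big(I+(L-1)nn^\top+O(1/\nu)\big),$$

$$\dot K=(L-1)\nu^{3L-4}\Big(2\langle n,g\rangle\big(I+(L-2)nn^\top\big)+gn^\top+ng^\top+O(|g|/\nu)\Big).$$

*Proof.* By (A.3), $\|W_l\|^2\le\|W_{l+1}\|^2+R^2$, which gives the first claim.

We construct unit vectors $v_L=1,v_{L-1},\dots,v_0$ such that

$$W_l=\nu v_lv_{l-1}^\top+O(1),\qquad W_l^\top W_l=\nu^2v_{l-1}v_{l-1}^\top+O(1).$$

For $l=L$, take $v_{L-1}=W_L^\top/\nu$. Suppose the claim holds for $l+1$. Then $W_lW_l^\top=\nu^2v_lv_l^\top+O(1)$ by (A.3). Put $z=W_l^\top v_l$ and $Z=(I-v_lv_l^\top)W_l$, so that $|z|^2=\nu^2+O(1)$ and $ZZ^\top=O(1)$. Since $W_l=v_lz^\top+Z$ and $W_l^\top W_l=zz^\top+Z^\top Z$, the choice $v_{l-1}=z/|z|$ proves the claim for $l$. Set $n=v_0$.

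The quantities $w$, $K$ and $\dot K$ are sums of boundedly many products, with $L$, $2L-2$ and $3L-4$ weight factors respectively. Each product in $\dot K$ also has one factor $g$. Hold $g$ fixed and replace each $W_l$ by $\nu v_lv_{l-1}^\top$. By submultiplicativity of the operator norm, the three quantities change by $O(\nu^{L-1})$, $O(\nu^{2L-3})$ and $O(\nu^{3L-5}|g|)$.

At these rank-one weights, $w=\nu^Ln$ and $K=\nu^{2L-2}(I+(L-1)nn^\top)$. The velocities are $\dot W_1=\nu^{L-1}v_1g^\top$ and $\dot W_l=\nu^{L-1}\langle n,g\rangle v_lv_{l-1}^\top$ for $l\ge2$. They are tangent to the rank-one family, with

$$\dot\nu=\nu^{L-1}\langle n,g\rangle,\qquad\dot n=\nu^{L-2}\big(g-\langle n,g\rangle n\big).$$

Differentiating the formula for $K$ gives the formula for $\dot K$. ∎

Enlarging $\nu_0$ and using (A.1), we have for $\nu\ge\nu_0$

$$|w|\ge\tfrac12\nu^L,\qquad\frac{d|r|}{dt}\le-c\,\nu^{2L-2}|r|,\qquad|\dot w|\le-C\frac{d|r|}{dt}.\tag{A.4}$$

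### A.2 Bounds that hold from any state

The next lemma limits what one visit can do, even if it passes near a saddle point.

**Lemma A.2.** *Let $t_0\le t_1$ be times in the same visit. Then:*

*(a) $|w(t_1)-w(t_0)|+|b(t_1)-b(t_0)|\le C(1+|r(t_0)|)$.*

*(b) $E(t_1)\le E(t_0)+C$.*

*(c) If $E(t_1)$ exceeds a sufficiently large constant, then $\int_{t_0}^{t_1}|r|^2dt\le E(t_0)-E(t_1)+C$.*

*Proof.* We treat finite $t_1$. Endpoints of infinite visits follow by taking limits.

(a) If $\nu>\nu_0$ throughout, integrate the last inequality in (A.4). Otherwise, integrate it before the first time and after the last time at which $\nu\le\nu_0$. At those two times $|w|\le C$. This bounds the change in $w$. The bound for $b$ follows from $b\mathbf 1=y_m-X_mw-r$.

(b), (c) By (A.2),

$$\dot E+|r|^2\le2|y_m||r|\cdot1\{|r|\le2|y_m|\}.$$

Call a time *low* if $\nu\le\nu_0$ and $|r|\le2|y_m|$. At a low time $w$ and $b$ are bounded, so $E\le C_1$. Consider an interval with no low time in its interior. Once $|r|\le2|y_m|$, it decays exponentially by (A.4). So the right side above integrates to at most a constant $C_2$ on that interval.

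If $[t_0,t_1]$ has no low time, we get $E(t_1)+\int|r|^2\le E(t_0)+C_2$. Otherwise, starting from the last low time gives $E(t_1)\le C_1+C_2$. Both claims follow. ∎

We next show that a round at high energy must lose energy unless $p=w+be_d$ is small compared with $b$. Let $\zeta_m$ be the vector of values of $\zeta$ in task $m$. Since $X_me_d=\mathbf 1+h\zeta_m$,

$$r=y_m+hb\,\zeta_m-X_mp.\tag{A.5}$$

**Lemma A.3.** *Suppose a round starts with sufficiently large energy $E_0$ and ends with energy at least $E_0$. Then throughout the round,*

$$b^2\ge E_0/2,\qquad|p|\le C|b|\big(|b|^{-1/L}+|h|\big).$$

*Proof.* By Lemma A.2(b), $|E-E_0|\le C$ throughout the round. By Lemma A.2(c), $\int|r|^2\le C$ on each visit.

Let $\mu=1+\sup\nu$, with the supremum over the round. By (A.1), a visit starting at time $0$ has $|r(t)|\ge|r(0)|\exp(-C\mu^{2L-2}t)$. The visit lasts at least $\tau$, so $|r(0)|\le C\mu^{L-1}$.

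By Lemma A.2(a), $(w,b)$ varies by at most $C\mu^{L-1}$ over the round. Therefore the residuals of all tasks are $O(\mu^{L-1})$ at all times in the round. Stacking (A.5) and using $X^\top X\succeq cI$ gives

$$|p|\le C(\mu^{L-1}+|h||b|).$$

Thus $|w|\le C(\mu^{L-1}+\sqrt{E_0})$ throughout. With the first inequality in (A.4), this forces $\mu^L\le C\sqrt{E_0}$. Hence $\nu^2\le CE_0^{1/L}$, and $b^2\ge E_0/2$ for large $E_0$. Substituting $\mu^L\le C|b|$ gives the bound on $p$. ∎

### A.3 One round at large weights

Let $G=K+e_de_d^\top$. Where $G$ is invertible, define the corrected energy

$$F=E-p^\top G^{-1}p .$$

For a round that starts at $(p_{\rm in},b_{\rm in})$ with $b_{\rm in}\neq 0$, put

$$\beta=|b_{\rm in}|,\qquad\sigma=-\operatorname{sign}b_{\rm in},\qquad k=\beta^{2-2/L},$$

$$Y=1+|p_{\rm in}|+|h|\beta,\qquad\eta=\beta^{-1/L}+Y/\beta .$$

The subscript "out" refers to the end of the round.

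**Lemma A.4.** *There is a constant $\eta_0>0$ such that the following hold if $\eta\le\eta_0$.*

*(a) Throughout the round, $|p|+|b-b_{\rm in}|\le CY$, $\nu\ge\nu_0$, and $G=k(D+O(\eta))$.*

*(b) $|p_{\rm out}-p^\circ|_D\le q\,|p_{\rm in}-p^\circ|_D+C(\eta Y+|h|\beta)$.*

*(c) If also $|p_{\rm in}-p^\circ|\le1$ and $|h|\beta^2\le1$, then*

$$F_{\rm out}-F_{\rm in}=\frac1{k\beta}\Big(\sigma\frac{L-1}{L}\Phi+O\big(\eta+|p_{\rm in}-p^\circ|+|h|\beta^2\big)\Big).$$

*Proof.* **Step 1: The kernel is nearly constant.** By (A.5) and Lemma A.2(a), a visit changes $(p,b)$ by at most $C(1+|p|+|h||b|)$, evaluated at its start. Applying this $T$ times gives $|p|+|b-b_{\rm in}|\le CY$.

It follows that $w=p-be_d=\beta(\sigma e_d+O(\eta))$. Since $|w|\le(\nu+C)^L$, we have $\nu\ge\nu_0$ for small $\eta_0$. Lemma A.1 then gives

$$\nu^L=\beta(1+O(\eta)),\qquad n=\sigma e_d+O(\eta),\qquad K=k(D+O(\eta)).\tag{A.6}$$

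Finally, $1/k\le1/\beta\le\eta$, which proves (a).

**Step 2: The round follows the reference system.** Within a visit to task $m$, use the time $s=kt$. Put $M=\bar X_mD\bar X_m^\top$, and let $2\lambda>0$ be its smallest eigenvalue. Since $|h|\le\eta$, (A.1) and (A.6) give

$$\frac{dr}{ds}=-(M+O(\eta))r,\qquad\frac{dp}{ds}=(D\bar X_m^\top+O(\eta))r,\qquad g=(\bar X_m^\top+O(\eta))r .$$

Let $\bar p(s)$ solve (3.1), with $|\bar p(0)|\le CY$. Define $\bar r=y_m-\bar X_m\bar p$ and $\bar g=\bar X_m^\top\bar r$. These satisfy the same equations without the error terms.

For small $\eta_0$ we have $|r(s)|\le e^{-\lambda s}|r(0)|$. Variation of constants gives

$$|r(s)-\bar r(s)|\le e^{-\lambda s}\big(|r(0)-\bar r(0)|+C\eta Y\big).$$

A finite visit ends at some $s\ge k\tau$. For the comparison, extend it by setting $r=g=0$ and holding $p$ fixed. The last bound remains valid, because $e^{-\lambda k\tau}\le C/k\le C\eta$.

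By (A.5), $|r(0)-\bar r(0)|\le C(|p(0)-\bar p(0)|+\eta Y+|h|\beta)$. We integrate in $s$ and iterate over the $T$ visits. On every visit of the round, this gives

$$\sup_s|p-\bar p|+\int_0^\infty|g-\bar g|\,ds\le C\big(|p_{\rm in}-\bar p_{\rm in}|+\eta Y+|h|\beta\big).\tag{A.7}$$

Taking $\bar p_{\rm in}=p_{\rm in}$ and using the contraction of the reference round proves (b).

**Step 3: An exact formula for $\dot F$.** We have $\mathbf 1^\top r=g_d-h\langle\zeta_m,r\rangle$. With (A.1), (A.2) and (A.5), this gives

$$\dot p=Gg-h\langle\zeta_m,r\rangle e_d,\qquad\dot E=2\langle g,p\rangle-2hb\langle\zeta_m,r\rangle .$$

The term $2\langle g,p\rangle$ cancels in $\dot F$, leaving

$$\dot F=(G^{-1}p)^\top\dot K\,(G^{-1}p)+2h\langle\zeta_m,r\rangle\big(e_d^\top G^{-1}p-b\big).\tag{A.8}$$

Under the assumptions of (c), $Y\le C$ and $\int|r|\,dt\le C/k$ over the round. So the second term of (A.8) integrates to $O(|h|\beta/k)$, which is within the stated error.

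**Step 4: The remaining term is the drift.** Put $\gamma=D^{-1}p$, so that $G^{-1}p=k^{-1}(\gamma+O(\eta))$. Note that $\beta^{(3L-4)/L}=k^2/\beta$. By Lemma A.1 and (A.6), the first term of (A.8) equals

$$\frac{\sigma(L-1)}{\beta}\big(Q(\gamma,g)+O(\eta|g|)\big),$$

where

$$Q(\gamma,g)=2|\gamma_\perp|^2g_d+2\gamma_d\langle\gamma_\perp,g_\perp\rangle+2L\gamma_d^2g_d .$$

Apply (A.7) with $\bar p_{\rm in}=p^\circ$, and put $\bar\gamma=D^{-1}\bar p$. Replacing $(\gamma,g)$ by $(\bar\gamma,\bar g)$ changes $\int Q\,ds$ by $O(\eta+|p_{\rm in}-p^\circ|+|h|\beta)$. On the reference path $\bar g=d\bar\gamma/ds$, so

$$Q(\bar\gamma,\bar g)=|\bar\gamma_\perp|^2\frac{d\bar\gamma_d}{ds}+\frac{d}{ds}\Big(|\bar\gamma_\perp|^2\bar\gamma_d+\frac{2L}{3}\bar\gamma_d^3\Big).$$

The total derivative integrates to zero because $\Gamma$ is closed. The first term integrates to $\Phi/L$, because $\bar\gamma_\perp=\bar p_\perp$ and $\bar\gamma_d=\bar p_d/L$. Substituting $dt=ds/k$ proves (c). ∎

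### A.4 Proof of Theorem 3.3

We choose a small $\kappa>0$, then a large $B$, and then $h_0\le B^{-3}$. The constants $C$ do not depend on these choices.

Let the subscript $j$ denote the state at the start of round $j$. Put $\beta_j=|b_j|$ and $\rho_j=|p_j-p^\circ|_D$. Call the state *aligned* if $\beta_j\ge B$ and $\rho_j\le\kappa\beta_j$.

**Step 1: Alignment persists at high energy.** At an aligned state,

$$\eta\le C(\beta_j^{-1/L}+\rho_j/\beta_j+|h|)\le C\kappa ,$$

so Lemma A.4 applies. Put $q'=(1+q)/2$. Since $Y\le C(1+\rho_j+|h|\beta_j)$, part (b) gives, for small $\kappa$ and large $B$,

$$\rho_{j+1}\le q'\rho_j+C\big(\beta_j^{-1/L}+|h|\beta_j\big).\tag{A.9}$$

By part (a), $|p|+|b-b_j|\le C\kappa\beta_j$ during the round. So $b$ keeps its sign, and $w_d$ has the opposite sign $\sigma$ throughout. Moreover,

$$\frac{\rho_{j+1}}{\beta_{j+1}}\le\frac{q'\kappa+C(1/B+|h|)}{1-C\kappa}\le\kappa .$$

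At the end of the round, $\nu^L\le2|w|\le4\beta_{j+1}$. Hence $E_{j+1}>3B^2$ implies $\beta_{j+1}\ge B$. In that case the next state is aligned, with the same $\sigma$.

**Step 2: High energy is reached only through aligned states.** An *excursion* is a maximal run of consecutive indices with $E_j>3B^2$. The initial energy is at most $2R^2<3B^2$. So the first index $i$ of an excursion satisfies

$$3B^2-C\le E_{i-1}\le3B^2<E_i\le3B^2+C,$$

by Lemma A.2(b). Lemma A.3, applied to round $i-1$, shows that state $i$ is aligned. By Step 1, every state in the excursion is aligned, with a common sign $\sigma$.

**Step 3: An excursion with $\sigma\Phi<0$ has $E_j\le4B^2$ throughout.** Suppose not, and let $J$ be its first index with $E_J>4B^2$. For $i\le j<J$ we have $B\le\beta_j\le2B$. By (A.9) and $|h|\le B^{-3}$,

$$\rho_j\le2\kappa B\,(q')^{j-i}+CB^{-1/L}\qquad(i\le j\le J).$$

So there is $i'=i+O(\log B)$ such that $\rho_j\le CB^{-1/L}$ for $i'\le j\le J$. By Lemma A.2(b), $E_j\le3B^2+C\log B$ for $i\le j\le i'$. In particular, $J>i'$.

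For $i'\le j<J$, Lemma A.4(c) applies with error $O(B^{-1/L})$. Since $\sigma\Phi<0$, it gives $F_{j+1}<F_j$ for large $B$. Also $0\le E_j-F_j\le C/B\le1$ for $i'\le j\le J$. Therefore

$$E_J\le F_J+1\le F_{i'}+1\le E_{i'}+1\le3B^2+C\log B+1<4B^2,$$

a contradiction.

**Step 4: The feature is never learned.** By Steps 2 and 3, every round is of one of two kinds.

- It starts with $E_j\le4B^2$. Then $|w|\le CB^L$ throughout, by Lemmas A.1 and A.2(b). So $|hw_d/a|\le\epsilon$ if $h_0$ is small enough.
- It belongs to an excursion with $\sigma\Phi>0$. Then $w_d$ has the sign of $\Phi$ throughout. Since $ah\Phi<0$, we get $hw_d/a<0$.

This proves the first claim. Let $\Pi$ project onto the orthogonal complement of the column space of $\bar X$. We have $f(X)=\bar Xp+hw_d\zeta$ and $\Pi y=a\Pi\zeta$. Hence

$$\mathcal L\ge\tfrac12|\Pi(y-f(X))|^2=\Big(1-\frac{hw_d}{a}\Big)^2\mathcal L_{\rm drop}\ge(1-\epsilon)^2\mathcal L_{\rm drop}.$$

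**Two tasks.** Consecutive visits to one task merge into a single visit. This includes visits that follow an infinite one, since limit points of gradient flow are stationary. So every finite part of any order is part of an alternating schedule. A cyclic relabeling of the tasks leaves $\Gamma$ and $\Phi$ unchanged, and we take the smaller $h_0$ over the two possible first tasks. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

Assumption 3.1 holds for almost every $(\xi_i)$. Definition 3.2 makes sense for any $(\bar X,y)$ satisfying that assumption, even when the last column of $\bar X$ is not $\mathbf 1$. We first work in this larger class.

**Step 1: $\Phi$ is a rational function of $(\bar X,y)$.** A reference visit with initial residual $r_0$ follows

$$p(s)=p(0)+D\bar X_m^\top M^{-1}(I-e^{-sM})r_0,\qquad M=\bar X_mD\bar X_m^\top .$$

So $p^\circ$ and the endpoints of all visits on $\Gamma$ are rational in the data. The integrand $|p_\perp|^2\,dp_d/ds$ is a polynomial of degree at most three in $e^{-sM}r_0$, with rational coefficients and no constant term. Finally, $\int_0^\infty(e^{-sM})^{\otimes j}ds$ is the inverse of the $j$-fold Kronecker sum of $M$, which is also rational.

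**Step 2: The three-point example.** Here task 1 has rows $e_1+e_d$ and $e_d$ with labels $0$, and task 2 has the row $e_d$ with label $1$. Task 2 moves $p$ from $0$ to $e_d$ along the axis, which contributes nothing to $\Phi$. Task 1 returns it to $0$ along

$$p(s)=D^{1/2}e^{-sS}D^{-1/2}e_d,\qquad S=D^{1/2}\bar X_1^\top\bar X_1D^{1/2}.$$

The matrix $S$ is positive definite on the plane spanned by $e_1$ and $e_d$. So $dp_d/ds=-e_d^\top Se^{-sS}e_d<0$ for all $s$. Also $dp_1/ds=-1$ at $s=0$, so $p_\perp$ is not identically zero. Hence $\Phi<0$.

For the points in Section 1, $y=\zeta$, so $a=1$, and

$$\mathcal L_{\rm drop}=\min_p\tfrac12\big[(p_1+p_2)^2+p_2^2+(1-p_2)^2\big]=\tfrac14 .$$

This proves Corollary 3.5.

**Step 3: Examples of all sizes.** Suppose first that some task has at least two examples. Relabel cyclically so that it is task 1, and place the three rows of Step 2 in tasks 1 and 2. Fill the other $N-3\ge d-2$ rows with coordinate vectors, so that the rows within each task are independent and all of $e_2,\dots,e_{d-1}$ occur. Set $y_1=0$, and $y_m=\bar X_me_d$ for $m\ge2$. The curve of Step 2 is still a reference round, and tasks $m\ge3$ do not move it. By uniqueness it is $\Gamma$, so $\Phi<0$.

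Now suppose all $n_m=1$, so that $T\ge d+1$. A single example with row $x=D^{-1}(p'-p)$ and label $\langle x,p'\rangle$ moves $p$ to $p'$ in a straight line. Use the first three tasks to trace $0\to e_d\to e_1\to0$. For the others, use coordinate vectors with label $0$ that cover $e_2,\dots,e_{d-1}$. Then $\Phi=-\int_0^1s^2ds=-1/3$.

**Step 4: Restoring the column of ones.** By continuity, we may perturb these examples so that the last column of each $\bar X_m$ is nonzero, keeping $\Phi\ne0$. Multiply $\bar X_m$ and $y_m$ on the left by a positive multiple of an orthogonal matrix that sends this column to $\mathbf 1$. This only rescales time in (3.1), so $\Phi$ is unchanged.

Thus $\Phi$ is a rational function of $((\xi_i),y)$ that is not identically zero, and it is nonzero almost everywhere. For fixed $(\xi_i)$ and a fixed teacher with $a\ne0$, the map $\zeta\mapsto y$ is an affine bijection. Fubini's theorem and a countable union over $L$ finish the proof. ∎

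### A.6 Proof of Proposition 3.6

Put $\tilde X_m=[X_m,\mathbf 1]$. The stacked matrix $\tilde X$ has the same column space as $[\bar X,\zeta]$. Since $\mathcal L_{\rm drop}>0$, its rank is $d+1$.

**Part 1.** With the features frozen, $P_L^\top P_L=I$. A visit of length $t$ multiplies the error in $(w,b)$ by $\exp(-t\tilde X_m^\top\tilde X_m)$. This matrix fixes $\ker\tilde X_m$ and strictly shortens every other vector. The kernels intersect trivially, so the product over a round has norm below one. The norm is continuous in the visit lengths on the compact set $[\tau,\infty]^T$, so it is uniformly below one. The error therefore tends to zero.

**Parts 2 and 3.** For $l<L$, let $\Pi_l=W_l(0)W_l(0)^\top$. This is a projection whose rank is the number of columns of $W_l$. So $W_lW_l^\top\succeq\Pi_l$ implies $W_l^\top W_l\succeq I$. The conservation law gives

$$W_{L-1}W_{L-1}^\top=\Pi_{L-1}+W_L^\top W_L,\qquad W_lW_l^\top=\Pi_l+W_{l+1}^\top W_{l+1}-I\quad(l\le L-2).$$

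By downward induction, $W_l^\top W_l\succeq I$ for all $l<L$ at all times. Hence $K\succeq P_L^\top P_L\succeq I$.

Let $Z=\tilde X$ for pooled training, or $Z=\tilde X_m$ for a visit to task $m$. By (A.1), $\frac{d}{dt}|r|^2\le-2|Z^\top r|^2$. By realizability, $r$ lies in the column space of $Z$, so it tends to zero exponentially. ∎
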